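# Online Optimization with Preset Momentum: Time-Uniform Regret and an Integral Limit on Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Fooladivanda and Martínez generate online decisions for distributionally uncertain systems by running Nesterov's method, never restarted, on a drifting convex objective. Their regret bound grows linearly in time. This paper asks how well that solution system tracks in the long run, and how far it can be improved while its coefficients remain fixed in advance. Let $\delta$ be the drift per step. We show that errors do not accumulate, but that acceleration is lost: the worst-case long-run error has exact order $\sqrt\delta$ for every momentum schedule. We then replace the last displacement by a fixed weighted average of all past displacements. One explicit choice attains $O(\delta^{2/3}\ln(1/\delta))$, needs only the smoothness constant, and adapts to unknown growth of the objective. Finally, we determine all the rates that such weights can attain. A nondecreasing rate $\varphi(\delta)$ is attainable if and only if $\int_0^1\varphi(\delta)^{-3/2}d\delta<\infty$.

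## I. Introduction

Online controllers often have time for one gradient step before their objective changes. In [1], the objective is a smoothed worst-case loss over a Wasserstein ambiguity set, and the step is Nesterov's [2], [3]. The momentum coefficient follows a preset schedule, designed for a run of finite length, whereas a controller runs indefinitely. This raises two questions. Does the system keep tracking? And can coefficients chosen without knowledge of the drift accelerate tracking at all?

*Literature Review.* Over the full horizon, the bound of [1, Theorem V.1] contains the elapsed time multiplied by the variation of the objective. Its moving-horizon version contains an earlier error with a coefficient tending to four. Neither is uniform in time. Linear error growth also appears in the analysis of accelerated methods with inexact oracles [4]. For strongly convex objectives, [5] obtains accelerated tracking by restarting at intervals set by the condition number.

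The closest work is that of Kamijima, Marumo and Takeda [6]. For convex objectives with drift $\delta$, they show that the proximal gradient method has long-run error $\Theta(\sqrt\delta)$. They improve this to $O(\delta^{2/3})$ by making the momentum a nonlinear function of the current speed and the diameter of the feasible set. They also explain why their analysis does not extend to the classical schedule.

Extrapolation from several past iterates appears in [7], and momentum on several time scales in [8]. For static convex problems, stationary methods with finite memory cannot accelerate [9]. Yarotsky [10] showed that infinite memory can, on quadratics with power-law spectra.

Our upper bounds use dissipativity, as in [1], [11]. The first also uses the gradient-dependent damping of Nesterov's method identified in [12]. Our integral limit is in the spirit of Bode's integrals [13]. It starts from Tannenbaum's conformal treatment of gain margins [14], which was applied to optimization in [15].

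*Statement of Contributions.* We first prove a time-uniform bound for the solution system of [1], and show that its order $\sqrt\delta$ is exact for every schedule. Second, we give a time-invariant extrapolation rule that comes within a logarithm of the rate of [6] without using the diameter. Under a growth condition of any finite order, the same rule attains an exponent larger than $2/3$. On strongly convex objectives its error scales, up to logarithms, with the square root of the condition number. We prove that the error of the speed feedback of [6] can scale linearly. Third, we give a necessary and sufficient integral test for the rates attainable by time-invariant extrapolation. In particular, no such rule attains $O(\delta^{2/3})$.

## II. Notations

The norm is Euclidean, and $\Pi_{\mathcal U}$ is the projection onto $\mathcal U$. We write $\operatorname{osc}g:=\max_{\mathcal U}g-\min_{\mathcal U}g$ and $x_+:=\max\{x,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. For decisions $u_0,u_1,\dots$, we set $u_t:=u_0$ when $t<0$, and call $d_t:=u_t-u_{t-1}$ the displacement.

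## III. Problem Statement and Motivation

In [1], a decision $u$ incurs a loss $\ell(u,x)$ at the next state $x$, whose distribution is unknown. Let $\operatorname{Lip}(u)$ be the Lipschitz constant of $\ell(u,\cdot)$. A Wasserstein ball with center $\hat{\mathbb P}(t,u)$ and radius $\hat\epsilon(t,u)$ yields the objective
$$G(t,u)=\mathbb E_{\hat{\mathbb P}(t,u)}[\ell(u,x)]+\operatorname{Lip}(u)\,\hat\epsilon(t,u).$$
It is replaced by a $(b/\mu)$-smooth function $f_t$ satisfying $f_t\le G(t,\cdot)\le f_t+a\mu$. Define
$$\Delta_t:=f_t(u_t)-\min_{\mathcal U}f_t,\qquad \bar\Delta:=\limsup_{t\to\infty}\Delta_t .$$
If a ball contains the true distribution, the true expected loss lies between $G-2\operatorname{Lip}\hat\epsilon$ and $G$. Whenever this holds at $u_t$ and at a comparator $u^\star$, the instantaneous regret therefore satisfies
$$R_t\le \Delta_t+a\mu+2\operatorname{Lip}(u^\star)\,\hat\epsilon(t,u^\star). \tag{1}$$
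This reduction is from [1]. Our subject is the term $\Delta_t$, under the following standing assumption.

**Assumption III.1 (Smooth convex objectives).** The set $\mathcal U\subset\mathbb R^m$ is convex and compact, with diameter at most $D$. Each $f_t:\mathbb R^m\to\mathbb R$ is convex and $L$-smooth.

The *drift* at time $t$ is $\delta_t:=\operatorname{osc}(f_{t+1}-f_t)$.

**Example 1 (Data windows).** Let $f_t$ be an average of terms with uniformly bounded oscillation. Replacing one of $T$ terms at each step gives $\delta_t=O(1/T)$. Adding one term and keeping all earlier ones gives $\delta_t=O(1/t)$.

We study solution systems of the form
$$y_t=u_t+v_t,\qquad u_{t+1}=\Pi_{\mathcal U}\big(y_t-\tfrac1L\nabla f_t(y_t)\big),\qquad u_0\in\mathcal U, \tag{2}$$
with one of two preset extrapolation rules:
$$v_t=\beta_td_t,\qquad \beta_t\in[0,1], \tag{S}$$
$$v_t=\sum_{i\ge1}\eta_i\,d_{t+1-i},\qquad \eta_i\in\mathbb R. \tag{K}$$
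We call $(\beta_t)$ a *schedule* and $(\eta_i)$ a *kernel*. The system of [1], with a constant step size, is (S) with Nesterov's schedule, for which $\beta_t\to1$.

**Definition III.1 (Tracking profile).** Fix a schedule or a kernel. For $\delta\in(0,1]$, let $\mathcal E(\delta)$ be the supremum of $\bar\Delta$ over all dimensions, sets, initial points and objectives with $L=D=1$ and $\sup_t\delta_t\le\delta$.

The profile is nondecreasing. By rescaling, the worst-case error for general $L$ and $D$ is $LD^2\,\mathcal E(\delta/(LD^2))$.

## IV. Solution Systems with a Momentum Schedule

We first show that old drift is forgotten, whatever the schedule. All proofs are in the appendix.

**Theorem IV.1 (Time-uniform tracking bound).** *For every schedule and all integers $1\le n\le t$,*
$$\Delta_t\le\frac{112\,LD^2}{n}+4\sum_{k=t-n}^{t-1}\delta_k .$$
*In particular, $\mathcal E(\delta)\le47\sqrt\delta$.*

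Through (1), this removes the growing term from the regret bound of [1] without any restart. It also gives $\Delta_t\to0$ whenever $\delta_t\to0$. If $\delta_t=O(1/t)$, then $\Delta_t=O(t^{-1/2})$, whereas the earlier bound gives only $O(1)$.

**Theorem IV.2 (No schedule accelerates tracking).** *For every schedule there is $c>0$ such that $\mathcal E(\delta)\ge c\sqrt\delta$ on $(0,1]$. If $\beta_t\to1$, then $\mathcal E(\delta)\ge\sqrt\delta/32$ for $\delta\le1/256$.*

*Idea of the Proof.* A schedule that brakes regularly moves too slowly on shallow slopes. Any other schedule has long, nearly undamped stretches, during which a small periodic drift causes resonance.

## V. Online Algorithms with a Memory Kernel

Call a kernel *averaging* if $\eta_1\ge\eta_2\ge\dots\ge0$ and $\sum_i\eta_i=1$. Its performance is governed by
$$M_n:=\sum_i\eta_i\min\{i,n\},\qquad p_n:=\sum_i\min\{\eta_i,\eta_n\}.$$
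To describe the growth of the objectives, let
$$D_\epsilon:=\sup_t\ \operatorname{diam}\{u\in\mathcal U:\ f_t(u)\le\min\nolimits_{\mathcal U}f_t+\epsilon\}\le D .$$

**Theorem V.1 (Tracking at all time scales).** *Let the kernel be averaging and let $\sup_t\delta_t\le\delta$. For every $n$ with $\eta_n>0$,*
$$\Delta_t\le\Big(1-\frac{p_n}{18M_n}\Big)^t\Delta_0+24M_n\Big(\frac{LD^2}{n^2}+\frac{\delta}{p_n}\Big), \tag{3}$$
$$\bar\Delta\le100M_n\Big(\frac{LD_{\bar\Delta}^2}{n^2}+\frac{\delta}{p_n}\Big). \tag{4}$$

*Idea of the Proof.* Averaging dissipates energy in proportion to the variance of the past displacements. In a bounded set, their mean over $n$ steps has norm at most $D/n$. Any much larger speed therefore creates variance, and hence damping.

The integer $n$ occurs only in the analysis, so it can be optimized for each instance.

**Corollary V.1 (An explicit kernel).** *Let $\eta_i=1/(i(i+1))$ and $\sup_t\delta_t\le\delta$. There is an absolute constant $C$ such that:*

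1. *$\mathcal E(\delta)\le C\delta^{2/3}\ln(e/\delta)$.*
2. *If every $f_t$ is $(L/\kappa)$-strongly convex, with $\kappa\ge2$, then $\bar\Delta\le C\sqrt\kappa\,(\ln\kappa)^{3/2}\,\delta$.*
3. *Suppose $f_t(u)-f_t(u_t^\star)\ge\gamma\|u-u_t^\star\|^q$ on $\mathcal U$, for minimizers $u_t^\star$ and fixed $\gamma>0$, $q>2$. Then, as $\delta\to0$,*
$$\bar\Delta=O\Big(\big(\delta\ln^{3/2}(1/\delta)\big)^{2q/(3q-2)}\Big).$$

For quartic growth the exponent is $4/5$, compared with the $2/3$ guaranteed in [6]. In the strongly convex case, the next lemma separates the algorithms themselves.

The recursion [6, (3.6)–(3.8)], with one gradient per step, takes $v_t=d_t/(1+2\|d_t\|/D)$ in (2) and projects onto $(\mathcal U+u_t)/2$.

**Lemma V.1 (Speed feedback does not adapt to curvature).** *Let $L=D=1$, $0<\lambda\le1/100$ and $0<\delta\le25\lambda^3$. There are $(\lambda/2)$-strongly convex objectives with drift at most $\delta$, and an initial point, for which this recursion has $\bar\Delta\ge\delta/(225\lambda)$.*

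On the same instance, Corollary V.1 gives $\bar\Delta=O(\delta\lambda^{-1/2}\ln^{3/2}(1/\lambda))$.

**Remark V.1 (Effect on the regret).** Take $L=b/\mu$ and $\delta=O(1/T)$, as in Example 1. With a schedule and $\mu=T^{-1/3}$, the first two terms of (1) are eventually $O(T^{-1/3})$. With the explicit kernel and $\mu=T^{-1/2}$, they are eventually $O(T^{-1/2}\ln T)$. This is within a logarithm of the $T^{-1/2}$ term already present in the ambiguity radius of [1].

**Online Procedure.** A few moving averages can replace the full history. Choose $J\ge1$, set $c_j:=2^{-j}/(1-2^{-J})$, and initialize $m_1=\dots=m_J=0$. At each time $t$:

1. Set $v_t=\sum_{j=1}^Jc_jm_j$.
2. Compute $u_{t+1}$ from (2).
3. Update $m_j\leftarrow(1-2^{-j})m_j+2^{-j}d_{t+1}$ for each $j$.

This implements the averaging kernel $\eta_i=\sum_jc_j2^{-j}(1-2^{-j})^{i-1}$. For $n=2^k$ with $1\le k\le J$,
$$M_n\le\sum_jc_j\min\{2^j,n\}\le2(k+1),\qquad p_n\ge n\eta_n\ge\frac1{3n}.$$
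By (3), the procedure attains Corollary V.1(1) for all $\delta\ge8^{-J}$, with a constant independent of $J$.

## VI. An Integral Limit on Acceleration

We now ask whether a better kernel could remove the logarithm. Here the weights may have any sign and size.

**Theorem VI.1 (Attainable tracking profiles).**

1. *There is an absolute constant $C$ such that every kernel with $\lim_{\delta\to0}\mathcal E(\delta)=0$ satisfies*
$$\int_0^1\mathcal E(\delta)^{-3/2}\,d\delta\le C. \tag{5}$$
2. *Let $\varphi:(0,1]\to(0,\infty)$ be nondecreasing. Some kernel has $\mathcal E=O(\varphi)$ if and only if $\int_0^1\varphi(\delta)^{-3/2}d\delta<\infty$. In that case, an averaging kernel suffices.*
3. *If $\sum_i\eta_iz^i$ is rational, in particular if the kernel is finite, then $\mathcal E(\delta)\ge c\sqrt\delta$ for some $c>0$.*

Thus, as $\delta\to0$, the rate $\delta^{2/3}\ln^s(1/\delta)$ is attainable exactly when $s>2/3$. Inequality (5) acts as a budget. Attaining order $\delta^{2/3}$ on one dyadic range of drifts uses a fixed share of it.

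**Remark VI.1 (Generality of kernels).** While the projection is inactive, (K) generates the query points of every time-invariant method
$$y_t=y_0-\frac1L\sum_{i=1}^tk_i\nabla f_{t-i}(y_{t-i}).$$
The kernel is determined by the formal identity $(1-z)(1-\sum_i\eta_iz^i)(1+\sum_ik_iz^i)=1$.

## VII. Conclusions

The solution system of [1] tracks indefinitely, but its worst-case error has the order of gradient descent, and no schedule changes this. A fixed memory kernel recovers the exponent $2/3$ and adapts to the growth of the objective. The integral test gives the exact price of using such a kernel. We have not determined whether (5) extends to kernels that also vary with time.

## Appendix

We rescale so that $L=D=1$. We repeatedly use that, for $u\in\mathcal U$, the gap $f_t(u)-\min_{\mathcal U}f_t$ changes by at most $\delta_t$ from time $t$ to $t+1$.

### A. One-step inequalities

The vector $y_t-\nabla f_t(y_t)-u_{t+1}$ is normal to $\mathcal U$ at $u_{t+1}$. Let $s_t$ be this vector plus $\nabla f_t(u_{t+1})$. Then, for all $z\in\mathcal U$,
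$$f_t(u_{t+1})-f_t(z)\le\langle\nabla f_t(u_{t+1}),u_{t+1}-z\rangle\le\|s_t\|. \tag{6}$$
Every convex $1$-smooth function $g$ satisfies [16, Theorem 2.1.5]
$$g(x)\ge g(y)+\langle\nabla g(y),x-y\rangle+\tfrac12\|\nabla g(x)-\nabla g(y)\|^2 .$$
Apply this to $f_t$ at $(z,y_t)$, and to the convex $1$-smooth function $\frac12\|\cdot\|^2-f_t$ at $(u_{t+1},y_t)$. Add the results and use $\langle\nabla f_t(y_t),u_{t+1}-z\rangle\le\langle y_t-u_{t+1},u_{t+1}-z\rangle$. This gives
$$\begin{aligned}f_t(u_{t+1})-f_t(z)\le{}&\tfrac12\|y_t-z\|^2-\tfrac12\|u_{t+1}-z\|^2\\&-\tfrac12\|s_t\|^2-\tfrac12\|\nabla f_t(y_t)-\nabla f_t(z)\|^2 .\end{aligned}\tag{7}$$

### B. Stability analysis of momentum schedules

**Proof of Theorem IV.1.** Let $H_t:=\Delta_t+\frac12\|d_t\|^2$, and define $\sigma_t\ge0$ by
$$\sigma_t^2:=\|s_t\|^2+\|\nabla f_t(y_t)-\nabla f_t(u_t)\|^2+(1-\beta_t^2)\|d_t\|^2 .$$
Use (7) at $z=u_t$, then (6) and (7) at a minimizer. Since $\|y_t-z\|\le2$,
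$$H_{t+1}\le H_t-\tfrac12\sigma_t^2+\delta_t,\qquad \Delta_{t+1}\le\sigma_t+\delta_t,\qquad H_{t+1}\le\tfrac52+\delta_t. \tag{8}$$

Fix $k\ge0$ and $n\ge1$. Let $W$ and $\Sigma$ be the sums of $\delta_t$ and of $\sigma_t$ over $k\le t<k+n$. By (8), $\Sigma\le\sqrt{2n(H_k+W)}$.

We next bound the displacements on this window. The definition of $s_t$ gives
$$d_{t+1}-\nabla f_t(u_{t+1})=d_t-\nabla f_t(u_t)-r_t,$$
where $r_t:=s_t+\nabla f_t(y_t)-\nabla f_t(u_t)+(1-\beta_t)d_t$ has norm at most $\sqrt3\sigma_t$.

Put $z:=u_{k+n}$. Expand $f_t-f_{t-1}$ from $u_t$ to the feasible point $u_t+(z-u_t)/n$. The Taylor remainders of both functions lie in $[0,1/(2n^2)]$, so
$$|\langle\nabla f_t(u_t)-\nabla f_{t-1}(u_t),u_t-z\rangle|\le n\delta_{t-1}+\tfrac1{2n}.$$
Set $X_t:=\langle d_t-\nabla f_{t-1}(u_t),u_t-z\rangle$. The last two displays, and (6) with comparison point $u_t$, give
$$X_{t+1}-X_t\ge\|d_{t+1}\|^2-3\sigma_t-n\delta_{t-1}-\tfrac1{2n}.$$
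We have $X_{k+n}=0$, and $-X_{k+1}\le1+\sigma_k$ by (6). Summing over $k<t<k+n$ and adding $\|d_{k+1}\|^2\le1$ yields
$$\sum_{t=k+1}^{k+n}\|d_t\|^2\le\tfrac52+3\Sigma+nW .$$
By (8), it follows that $\sum_{t=k+1}^{k+n}H_t\le\frac54+\frac52\Sigma+\frac32nW$. Also $H_{k+n}\le H_t+W$ throughout the window. Hence
$$H_{k+n}\le\frac5{4n}+\frac52\sqrt{\frac{2(H_k+W)}n}+\frac52W\le\frac{H_k}4+\frac{14}n+3W. \tag{9}$$

Finally, given $n\le t$, choose $2^j\in(n/2,n]$. Set $k:=t-2^j$ and $W':=\sum_{l=k}^{t-1}\delta_l$. We claim that
$$H_{k+2^i}\le56\cdot2^{-i}+4W'\qquad(0\le i\le j).$$
The case $i=0$ follows from (8), and (9) gives the induction step. Taking $i=j$ proves the bound. The choice $n=\lceil\sqrt{28/\delta}\rceil$ gives $\mathcal E(\delta)\le47\sqrt\delta$. ∎

**Proof of Theorem IV.2.** Let $\mathcal U=[-\frac12,\frac12]$. By monotonicity, it suffices to consider small $\delta$.

*Case 1: for every $n$, there are $n$ consecutive times after time $n$ at which $\beta_t\ge1-1/n$.* This includes every schedule tending to one. Let $\lambda:=\sqrt\delta\le1/16$, and choose $\omega\in(0,\pi)$ with $2-2\cos\omega=\lambda$. Set
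$$x_t:=\cos\omega t,\qquad r_t:=x_t-x_{t-1},\qquad f_t(u):=\tfrac\lambda2(u-r_t)^2 .$$
Then $|r_t|\le\sqrt\lambda\le1/4$ and $r_{t+1}-r_t=-\lambda x_t$, so the drift is at most $\delta$.

Suppose $\bar\Delta<\lambda/32$. Then eventually $|u_t-r_t|<1/4$, so the projection is inactive. The sequence $x_t$ solves the unprojected recursion with $\beta_t\equiv1$. Thus the bounded sequence $w_t:=u_t-x_t$ eventually obeys
$$w_{t+1}=(1-\lambda)\big(2w_t-w_{t-1}-(1-\beta_t)d_t\big).$$
Both characteristic roots have modulus $\sqrt{1-\lambda}<1$, and the forcing is at most $1/n$ on the $n$th window. So $w_t\to0$ uniformly on the second halves of these windows. But $|u_t|\le1/2$, while $|x_t|\ge\cos(\omega/2)>0.9$ somewhere in every sufficiently long interval. This is a contradiction.

*Case 2: Case 1 fails.* Then the products $\beta_{k+1}\cdots\beta_t$ decay geometrically in $t-k$, uniformly in $k$. Therefore
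$$B:=\sup_t\sum_{k=0}^t\beta_{k+1}\cdots\beta_t<\infty .$$
For $\delta\le1/B$, set $N:=\lfloor(B\delta)^{-1/2}\rfloor$ and $h:=N\delta/2$. Let $f_t(u)=h_tu$, where $h_t$ moves back and forth between $h$ and $-h$ in steps of size $\delta$.

Projection is nonexpansive, so $|d_{t+1}|\le\beta_t|d_t|+h$ and hence $|d_t|\le Bh$. During one sweep, the decision moves at most $NBh\le1/2$, while the minimizer moves from one endpoint to the other. The gaps at the two ends of the sweep therefore sum to at least $h/2$. Thus $\bar\Delta\ge h/4\ge\sqrt{\delta/B}/16$. ∎

### C. Stability analysis of memory kernels

**Proof of Theorem V.1.** Write $M=M_n$, $p=p_n$ and $\rho:=p/(18M)$. Monotonicity of the kernel gives $M\ge1$, $p\ge n\eta_n$ and $np\le2M$. In particular, $\rho\le1/(9n)$.

*Step 1: Splitting the kernel.* Let $\alpha_i:=(\eta_i-\eta_n)_+$ and $\tau_i:=\sum_{l\ge i}\alpha_l$. The $\alpha_i$ are nonincreasing and vanish for $i\ge n$, so
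$$\tau_1=1-p,\qquad \tau_i\le n\alpha_i,\qquad \sum_i\tau_i\le M .$$
Summation by parts gives
$$v_t=\sum_i\alpha_id_{t+1-i}+p\,\xi_t,\qquad \xi_t:=\frac1p\sum_{l\ge n}(\eta_l-\eta_{l+1})(u_t-u_{t-l}). \tag{10}$$
Hence $\|\xi_t\|\le\eta_n/p\le1/n$. The convex combination in (10) has variance
$$\begin{aligned}Q_t&:=\sum_i\alpha_i\|d_{t+1-i}-v_t\|^2+p\|\xi_t-v_t\|^2\\&=\sum_i\alpha_i\|d_{t+1-i}\|^2+p\|\xi_t\|^2-\|v_t\|^2 .\end{aligned}$$

*Step 2: A storage function.* Fix $z\in\mathcal U$ and put $Z_t:=\|u_t-z\|$. Define
$$K_t:=\tfrac12\sum_i\tau_i\|d_{t+1-i}\|^2,\qquad P_t:=\sum_i\tau_id_{t+1-i},$$
$$F_t:=f_t(u_t)-f_t(z),\qquad V_t:=F_t+K_t+\rho\langle u_t-z,P_t\rangle .$$
Shifting indices gives
$$K_{t+1}-K_t=\tfrac{1-p}2\|d_{t+1}\|^2-\tfrac12\|v_t\|^2-\tfrac12Q_t+\tfrac p2\|\xi_t\|^2,$$
$$P_{t+1}-P_t=d_{t+1}-v_t+p(\xi_t-d_{t+1}).$$
Combining (7) at $u_t$ and at $z$, with weights $1-\rho$ and $\rho$, gives
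$$F_{t+1}\le(1-\rho)F_t+\delta+\tfrac12\|v_t\|^2-\tfrac12\|d_{t+1}\|^2+\rho\langle u_t-z,v_t-d_{t+1}\rangle .$$
These three relations imply
$$\begin{aligned}V_{t+1}-(1-\rho)V_t\le{}&\delta-\tfrac12Q_t-\tfrac p2\|d_{t+1}\|^2+\tfrac p2\|\xi_t\|^2+\rho K_t+\rho^2\langle u_t-z,P_t\rangle\\&+\rho\langle d_{t+1},P_{t+1}\rangle+\rho p\langle u_t-z,\xi_t-d_{t+1}\rangle .\end{aligned}$$
Young's inequality, with $K_{t+1}\le K_t+\frac12\|d_{t+1}\|^2$, bounds the inner products:
$$\rho|\langle u_t-z,P_t\rangle|\le K_t+\tfrac12M\rho^2Z_t^2, \tag{11}$$
$$\langle d_{t+1},P_{t+1}\rangle\le K_t+M\|d_{t+1}\|^2,$$
$$\rho\langle u_t-z,\xi_t-d_{t+1}\rangle\le\tfrac12\|\xi_t\|^2+\tfrac14\|d_{t+1}\|^2+\tfrac32\rho^2Z_t^2 .$$
Writing each displacement as $(d-v_t)+(v_t-\xi_t)+\xi_t$, and using $n\le2M/p$, gives
$$K_t\le\frac{3M}pQ_t+\frac32M\|\xi_t\|^2,\qquad\text{so}\qquad 3\rho K_t\le\tfrac12Q_t+\tfrac p4\|\xi_t\|^2 .$$
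After substitution, $Q_t$ cancels and the coefficient of $\|d_{t+1}\|^2$ is negative. We obtain
$$V_{t+1}\le(1-\rho)V_t+\delta+p\big(\tfrac54\|\xi_t\|^2+2\rho^2Z_t^2\big).$$

*Step 3: The global bound.* Fix a terminal time $t$ and let $z$ minimize $f_t$ on $\mathcal U$. Iterate the last inequality from $V_0\le\Delta_0$, and apply (11):
$$\begin{aligned}\Delta_t\le{}&(1-\rho)^t\Delta_0+\frac\delta\rho+\tfrac12M\rho^2Z_t^2\\&+18M\sum_{l=1}^t\rho(1-\rho)^{l-1}\big(\tfrac54\|\xi_{t-l}\|^2+2\rho^2Z_{t-l}^2\big).\end{aligned}\tag{12}$$
The bounds $\|\xi_k\|\le1/n$, $Z_k\le1$ and $\rho\le1/(9n)$ prove (3).

*Step 4: Localization.* By (3), $\bar\Delta$ is finite. If $\bar\Delta\le2\delta/\rho$, then (4) holds. Otherwise, choose $t_0$ such that $\Delta_k\le2\bar\Delta$ for all $k\ge t_0$.

For $t-l\ge t_0$, the points $u_t$ and $u_{t-l}$ both have $f_t$-gap at most $2\bar\Delta+l\delta\le(2+l\rho/2)\bar\Delta$. Contracting a sublevel set toward a minimizer shows that $D_{c\epsilon}\le cD_\epsilon$ for $c\ge1$. Thus
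$$\max\{\|u_t-u_{t-l}\|,\ Z_{t-l}\}\le(2+l\rho/2)D_{\bar\Delta}.$$
Times before $t_0$ carry vanishing weight in (10) and (12) as $t\to\infty$. Since $\sum_{l\ge n}l(\eta_l-\eta_{l+1})=p$, formula (10) gives
$$\limsup_t\|\xi_t\|\le\Big(\frac2n+\frac\rho2\Big)D_{\bar\Delta}\le\frac{37}{18n}D_{\bar\Delta}.$$
Also $\sum_{l\ge1}\rho(1-\rho)^{l-1}(2+l\rho/2)^2\le7$. Substitution in (12) yields $\bar\Delta\le\delta/\rho+100MD_{\bar\Delta}^2/n^2$, which proves (4). ∎

**Proof of Corollary V.1.** For this kernel, $M_n=\sum_{i\le n}1/i\le1+\ln n$ and $p_n=2/(n+1)\ge1/n$. Item 1 follows from (3) with $n=\lceil\delta^{-1/3}\rceil$.

Suppose $\bar\Delta>0$, and put $\chi:=2+D_{\bar\Delta}^2/\bar\Delta$. Take $n=\lceil C_1\sqrt{\chi\ln\chi}\rceil$, with $C_1$ a sufficiently large absolute constant. The first term of (4) is then at most $\bar\Delta/2$, so
$$\bar\Delta\le C\delta\sqrt\chi\,(\ln\chi)^{3/2}.$$
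Strong convexity gives $\chi\le2+8\kappa$, proving item 2.

In item 3, $D_\epsilon\le2(\epsilon/\gamma)^{1/q}$, and $\bar\Delta\to0$ with $\delta$ by item 1. Hence $\chi=O(\bar\Delta^{2/q-1})$. Either $\bar\Delta\le\delta$, or $\bar\Delta^{3/2-1/q}=O(\delta\ln^{3/2}(1/\delta))$. Both give the claim. ∎

**Proof of Lemma V.1.** Let $\mathcal U=[-\frac12,\frac12]$ and $h:=\sqrt\delta/(5\lambda)\le\sqrt\lambda$. Choose $\omega\in(0,\pi)$ with $2-2\cos\omega=\lambda$. We make the trajectory equal to $u_t=h\cos(\omega(t+\frac12))$, for which
$$d_0=0,\qquad |d_t|\le h\sqrt\lambda\le\lambda,\qquad d_{t+1}-d_t=-\lambda u_t .$$
Let $c_t:=d_t-(1-\lambda)d_t/(1+2|d_t|)$. As a function of $d_t\in[-\lambda,\lambda]$, this is $5\lambda$-Lipschitz and vanishes at zero. So
$$|c_t|\le5\lambda^{3/2}h\le\lambda h/2,\qquad |c_{t+1}-c_t|\le5\lambda^2h .$$
Let $\psi$ be odd with $\psi'(u)=\min\{1,(3-|u|/h)_+\}$, and set
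$$f_t(u):=\tfrac\lambda2u^2-c_t\psi(u).$$
The curvature lies in $[\lambda/2,3\lambda/2]$. Since $\operatorname{osc}\psi\le5h$, the drift is at most $25\lambda^2h^2=\delta$.

As $|y_t|\le2h$, the gradient step gives
$$(1-\lambda)y_t+c_t=(1-\lambda)u_t+d_t=u_{t+1}.$$
The projection is inactive because $|2u_{t+1}-u_t|\le2h<1/2$. The minimizer $c_t/\lambda$ has modulus at most $h/2$, while $\limsup_t|u_t|\ge h\cos(\omega/2)\ge0.99h$. Hence $\bar\Delta\ge\lambda h^2/9=\delta/(225\lambda)$. ∎

### D. Proof of Theorem VI.1

Define the formal power series
$$A(z):=(1-z)\Big(1-\sum_{i\ge1}\eta_iz^i\Big),\qquad S_\nu(z):=\frac{A(z)}{A(z)+\nu}\quad(\nu>0),$$
and the sets
$$I(\alpha):=\{\delta\in(0,1]:\ \mathcal E(\delta)+\delta<\alpha/1024\}\quad(\alpha>0).$$
In Steps 1–4, assume that $\mathcal E(\delta)\to0$ as $\delta\to0$. Every $I(\alpha)$ is then nonempty.

*Step 1: From tracking to frequency response.* Fix $\alpha\le1$, $\delta\in I(\alpha)$ and $\nu\ge\alpha$. We claim that $S_\nu$ converges in the unit disc, and that there
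$$|S_\nu(z)|\le\max\Big\{\frac14,\ \frac{\nu|1-z|}{16\delta}\Big\}. \tag{13}$$

Let $\mathcal R$ consist of the real sequences $(r_t)_{t\ge0}$ with $|r_t|\le1/4$ and $|r_t-r_{t-1}|\le\delta/\nu$, where $r_{-1}=0$. For $r\in\mathcal R$, run the system on $[-\frac12,\frac12]$ from $u_0=0$ with
$$f_t(u)=\tfrac\lambda2(u-r_t)^2,\qquad \lambda:=\frac\nu{1+\nu}\ge\frac\alpha2 .$$
The drift is at most $\delta$. The error $e_t:=r_t-u_{t+1}$ satisfies $\frac\lambda2e_t^2\le\Delta_{t+1}+\delta$, so eventually $|e_t|\le1/16$. Whenever this bound holds, the projection is inactive and
$$d_{t+1}=\sum_i\eta_id_{t+1-i}+\nu e_t. \tag{14}$$

The space $\mathcal R$ is compact and metrizable in the product topology. It is covered by the closed sets
$$\mathcal R_N:=\{r\in\mathcal R:\ |e_t|\le1/16\text{ for all }t\ge N\}.$$
By Baire's theorem, some $\mathcal R_N$ contains every admissible continuation of some finite prefix. Extend this prefix so that it has length at least $N$ and ends in zero.

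For any $r\in\mathcal R$, continue the prefix once by $r$ and once by $-r$. After a time shift, half the difference of the two runs obeys (14) with zero history and input $r$. Its error is at most $1/16$ at all times, and has generating function $S_\nu(z)\sum_tr_tz^t$.

Write $S_\nu=\sum_kg_kz^k$. By homogeneity, every bounded real sequence $r$ satisfies
$$\Big|\sum_{k=0}^tg_kr_{t-k}\Big|\le\max\Big\{\frac14\sup_k|r_k|,\ \frac\nu{16\delta}\sup_k|r_k-r_{k-1}|\Big\}.$$
An impulse input shows that $(g_k)$ is bounded. For $|z|<1$ and $|\vartheta|=1$, take $r_{t-k}=(1-k/t)\operatorname{Re}(\vartheta z^k)$ for $0\le k\le t$, and keep $r$ constant after time $t$. Its increments are at most $|1-z|+1/t$. Letting $t\to\infty$ and optimizing over $\vartheta$ proves (13).

*Step 2: A conserved quantity.* By Step 1, every $S_\nu$ is analytic in the disc. So $A=S_1/(1-S_1)$ is meromorphic there and never takes a negative real value. It is nonconstant, because $S_1(0)=1/2$ while $|S_1|\le1/4$ near $z=1$. By the open mapping theorem, $A$ also omits $0$ and $\infty$.

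Thus $A$ is analytic, $|\arg A|<\pi$, and $A>0$ on $[0,1)$. Since $\ln A$ has bounded imaginary part, it belongs to the Hardy space $H^2$ and has finite radial limits almost everywhere [17]. The function $\operatorname{Re}A^{-1/2}$ is positive and harmonic, with value $1$ at the origin. By Fatou's lemma,
$$\int_{|\zeta|=1}\operatorname{Re}A(\zeta)^{-1/2}\,dm(\zeta)\le1, \tag{15}$$
where $m$ is normalized arc length.

Let $\alpha\le1$ and $\delta\in I(\alpha)$, and consider a boundary point with $|A(\zeta)|\ge\alpha$. Pass to the radial limit in (13), with $\nu=|A(\zeta)|$. The left side becomes $1/(2\cos(\frac12\arg A(\zeta)))\ge1/2$. The second entry of the maximum must therefore dominate it, so
$$8\delta\le|A(\zeta)|\,|1-\zeta|\,\cos\big(\tfrac12\arg A(\zeta)\big). \tag{16}$$

*Step 3: The cost of each accuracy level.* Let $\alpha\le e^{-2\pi}$ and $\delta\in I(\alpha)$. By (13) with $\nu=\alpha$, we have $A(x)\le\alpha/3$ for real $x$ near $1$. Since $A(0)=1$, some $x\in[0,1)$ satisfies $A(x)=e^{2\pi}\alpha$.

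Let $m_x$ be harmonic measure at $x$. Its density with respect to $m$ is at most $2/(1-x)$. The function $(\ln A-\ln A(x))^2$ belongs to $H^1$, so it equals the Poisson integral of its boundary values [17]. Taking real parts at $x$ gives
$$\int\Big(\ln\frac{|A|}{A(x)}\Big)^2dm_x=\int(\arg A)^2\,dm_x\le\pi^2 .$$
By Chebyshev's inequality, the set
$$\Omega_\alpha:=\{\zeta:\ \alpha\le|A(\zeta)|\le e^{4\pi}\alpha\}$$
has $m_x$-measure at least $3/4$.

Under $m_x$, the imaginary part of $(1-\zeta)/(1+\zeta)$ is Cauchy distributed with scale $(1-x)/(1+x)$. Hence $|1-\zeta|\le2(1-x)$ on a set of $m_x$-measure at least $1/2$. Its intersection with $\Omega_\alpha$ has $m_x$-measure at least $1/4$, and so $m$-measure at least $(1-x)/8$. On that intersection, (16) gives
$$\operatorname{Re}A^{-1/2}\ge\frac{8\delta}{|A|^{3/2}|1-\zeta|}\ge\frac{4\delta}{e^{6\pi}\alpha^{3/2}(1-x)} .$$
Integrating, and taking the supremum over $\delta\in I(\alpha)$, bounds the length of $I(\alpha)$:
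$$|I(\alpha)|\le2e^{6\pi}\alpha^{3/2}\int_{\Omega_\alpha}\operatorname{Re}A^{-1/2}\,dm .$$

For each $\zeta$, the set $\{\alpha:\zeta\in\Omega_\alpha\}$ has measure at most $4\pi$ under $d\alpha/\alpha$. Use (15) for $\alpha\le e^{-2\pi}$, and $|I(\alpha)|\le1$ for larger $\alpha$. Tonelli's theorem gives
$$\frac23\int_0^1\big(1024(\mathcal E(\delta)+\delta)\big)^{-3/2}d\delta=\int_0^\infty|I(\alpha)|\,\alpha^{-5/2}d\alpha\le C .$$
By monotonicity, this implies $\mathcal E(\delta)+\delta\ge c\delta^{2/3}$. So $\mathcal E(\delta)\ge\delta$ up to some absolute $\delta_*\in(0,1]$, and $\mathcal E(\delta)\ge\delta_*\delta$ on all of $(0,1]$. We may therefore drop the added $\delta$ at the cost of an absolute factor. This proves item 1.

*Step 4: Rational kernels.* Suppose $A$ is rational. By (13), $A(x)\to0$ as $x\uparrow1$. Since $|\arg A|<\pi$ in the disc,
$$A(z)=c(1-z)^k\big(1+O(|1-z|)\big),\qquad c>0,\quad k\in\{1,2\}.$$
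When $k=2$, we have $\cos(\frac12\arg A(\zeta))=O(|1-\zeta|)$ on the circle near $1$. In both cases, the right side of (16) is thus $O(|A(\zeta)|^2)$.

For small $\delta$, take $\alpha=2048(\mathcal E(\delta)+\delta)$ and a point $\zeta$ near $1$ with $|A(\zeta)|=\alpha$. Then $\delta=O(\alpha^2)$, so $\mathcal E(\delta)\ge c'\sqrt\delta$. This proves item 3, which is immediate if $\mathcal E$ does not tend to zero.

*Step 5: Construction of a kernel.* The necessity in item 2 follows from item 1 if $\varphi(\delta)\to0$, and is immediate otherwise. For sufficiency, assume the integral is finite. Constants may now depend on $\varphi$.

For $j\ge0$, let $l_j$ be the length of $\{\delta:\varphi(\delta)\le4^{-j}\}$. Then $\sum_j8^jl_j\le\frac87\int_0^1\varphi^{-3/2}$. Define
$$\theta_j:=2^{-j/4}\Big(1+\sum_{i\le j}2^{i/4}8^il_i\Big),\qquad \Theta_j:=\sum_{i\ge j}\theta_i<\infty .$$
These satisfy $\theta_j\ge8^jl_j$ and $\Theta_{j+1}\ge2^{-1/4}\Theta_j$. Set
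$$n_j:=\lceil2^j/\Theta_j\rceil,\qquad w_j:=\theta_j2^{-j}\Theta_j^{-2}.$$
Then $n_j\le C2^j/\Theta_j$. Since $w_i\le2^{-i}/\Theta_i$, we also have $\sum_{i\ge j}w_i\le3\cdot2^{-j}/\Theta_j$.

Let $\eta$ be the mixture of the uniform distributions on $\{1,\dots,n_j\}$, with weights proportional to $w_j$. This kernel is averaging, and $p_{n_j}\ge n_j\eta_{n_j}\ge w_j/C$. Moreover,
$$M_{n_j}\le C\sum_{i\le j}w_in_i+Cn_j\sum_{i>j}w_i\le C\sum_{i\le j}\frac{\Theta_i-\Theta_{i+1}}{\Theta_i^3}+\frac C{\Theta_j^2}\le\frac C{\Theta_j^2},$$
because the last sum is at most $\int_{\Theta_{j+1}}^\infty s^{-3}ds$. Thus (3) gives
$$\mathcal E(\delta)\le C\big(4^{-j}+2^j\delta/\theta_j\big)\qquad\text{for every }j\ge0 .$$
If $\varphi(\delta)>1$, take $j=0$. Otherwise, choose $j$ with $4^{-j-1}<\varphi(\delta)\le4^{-j}$, so that $\delta\le l_j\le8^{-j}\theta_j$. In both cases, $\mathcal E(\delta)\le C\varphi(\delta)$. ∎
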